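# Minimax MSE–Ratio Estimation Under All Quadratic Losses: A Closed Form for Matrix Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wiener filter is optimal for all quadratic losses at once. The minimax mean-squared error (MSE) ratio estimator of Eldar and Merhav is tuned to the total MSE, and it can be arbitrarily inefficient on a single component. We ask for the best ratio that one estimator can guarantee under all quadratic losses. We answer this when the covariance ranges over a matrix band $L\le C\le U$, with nonsingular observation and error covariances at $L$ and with no commutativity assumption. The optimal ratio is

$$\left(\frac{1+\sqrt{\kappa\mu}}{\sqrt\kappa+\sqrt\mu}\right)^2,$$

where $\kappa$ and $\mu$ are the largest factors by which the observation covariance and the optimal error covariance grow from $L$ to $U$. It is attained by averaging the Wiener filters of $L$ and $U$ with weights proportional to $\sqrt\mu$ and $\sqrt\kappa$. In finite dimensions, if only covariances are constrained, no nonlinear estimator does better.

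The same formula gives the exact minimax total–MSE ratio for linear filtering, prediction and smoothing when the bounds are stationary, with continuous spectra, and the true covariance need not be stationary. We also give a necessary and sufficient condition for the Eldar–Merhav estimator to remain minimax when the bounds commute with the model but the true eigenvectors are unknown.

## 1 Introduction

The Wiener filter [1] minimizes the error covariance matrix itself, so it can be designed without knowing which functions of the signal will later be of interest. It does require exact second order statistics. When these are only known to lie below a given covariance, the classical minimax approach uses the Wiener filter of that upper bound [2, 3], which may be poor elsewhere in the uncertainty region.

Eldar and Merhav proposed instead to compete with the Wiener filter of the true covariance, measuring the loss first by the difference of the two MSEs [4] and then by their ratio [5]. They assumed that the signal covariance has known eigenvectors, shared with a matrix determined by the model, and eigenvalues in known intervals. Eldar [6] extended both criteria to uncertain noise eigenvalues, and Mittelman and Miller [7] treated a generalized difference regret by semidefinite programming. Recent work considers the difference regret over Wasserstein balls [8], for which Nietert and Kuhn [9] obtained an exact convex reformulation in linear regression.

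These designs fix the loss in advance. Under the ratio criterion this matters, because the solution in [5] couples all components through one parameter. As we show in Section 6, it can be within a factor 1.21 of the optimal total MSE while its ratio on one component is arbitrarily large. It is therefore natural to ask whether a competitive estimator can serve all losses at once, as the Wiener filter does, and at what price.

The closest known answer is the Kantorovich bound for projection with the wrong inner product, due to Cleveland [10]; see also [11, 12]. If $L\le C\le U\le\nu L$, then the Wiener filter of $L$ is within a factor $(1+\nu)^2/(4\nu)$ of optimal for every quadratic loss. This bound is sharp when $U=\nu L$, but it does not identify the best estimator or the best ratio for a general band.

In this paper we find both, in closed form. The ratio depends on the band through two numbers, and the Kantorovich constant is the case in which both equal $\nu$. The solution needs no common eigenvectors, optimization or line search. Because it is an average of two Wiener filters, it also solves causal problems, where it can be run as two Kalman filters. Our upper bound uses a single multiplier, in the spirit of the $\mathcal S$-procedure employed in [4, 5] and of Petersen's lemma [13]. We show that this multiplier, the estimator and a least-favorable mixture of covariances can all be found explicitly.

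The paper is organized as follows. Section 2 states the problem, and Section 3 solves it. Section 4 treats a single prescribed loss and causal filtering. Section 5 determines when the estimator of [5] remains minimax over a matrix band, and Section 6 gives examples.

## 2 Problem Formulation

Vectors and matrices are complex, $(\cdot)^*$ is the Hermitian conjugate, and $X\le Y$ means that $Y-X$ is positive semidefinite. Dimensions are finite except in Section 4.2.

Let $z$ be a zero-mean random vector with covariance $C$. We wish to estimate the length-$m$ vector $x$ from the length-$n$ vector $y$, where

$$x=Az,\qquad y=Bz, \tag{1}$$

and $A,B$ are known. Given $0\le L\le U$, we know only that $C$ belongs to the *matrix band*

$$\mathcal C=\{C:\ L\le C\le U\}.$$

The model $y=Hx+w$ of [5] corresponds to $z=(x,w)$, $A=[I\ \ 0]$ and $B=[H\ \ I]$. If $L=\mathrm{diag}(L_x,C_w)$ and $U=\mathrm{diag}(U_x,C_w)$, then $\mathcal C$ consists exactly of the matrices $\mathrm{diag}(C_x,C_w)$ with $L_x\le C_x\le U_x$. If the noise covariance is uncertain as well, the band also admits correlation between $x$ and $w$.

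The estimator $\hat x=Gy$ has error covariance

$$E(G,C)=(A-GB)C(A-GB)^*.$$

We denote the covariance of $y$, the Wiener filter and its error covariance by

$$S_C=BCB^*,\qquad G_C=ACB^*S_C^{-1},\qquad M_C=E(G_C,C).$$

**Throughout, we assume that $S_L>0$ and $M_L>0$.** The orthogonality principle gives

$$(A-G_CB)CB^*=0,\qquad E(G,C)=M_C+(G-G_C)S_C(G-G_C)^*. \tag{2}$$

Since $M_C$ is the least value of $E(G,C)$, we have $M_L\le M_C\le M_U$ on $\mathcal C$.

A quadratic loss is specified by a nonzero weight $W\ge0$. The worst-case ratio of $G$ under this loss is

$$\rho_W(G)=\sup_{C\in\mathcal C}\frac{\mathrm{Tr}\,(WE(G,C))}{\mathrm{Tr}\,(WM_C)},$$

and the criterion of [5] is the case $W=I$. We define

$$\gamma_W=\inf_G\rho_W(G),\qquad \gamma_{\rm all}=\inf_G\sup_W\rho_W(G). \tag{3}$$

Thus $\gamma_{\rm all}$ is the least $\gamma$ for which some $G$ satisfies $E(G,C)\le\gamma M_C$ throughout the band.

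Let $\kappa_1\ge\dots\ge\kappa_n\ge1$ be the eigenvalues of $S_L^{-1}S_U$, and set $\kappa_j=1$ for $j>n$. Our results involve

$$\kappa=\kappa_1,\qquad \mu=\lambda_{\max}(M_L^{-1}M_U),\qquad \mu_W=\frac{\mathrm{Tr}\,(WM_U)}{\mathrm{Tr}\,(WM_L)},$$

and the function

$$\Gamma(\kappa,\mu)=\left(\frac{1+\sqrt{\kappa\mu}}{\sqrt\kappa+\sqrt\mu}\right)^2. \tag{4}$$

Equivalently, $\Gamma$ obeys the product law

$$\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac{\sqrt\mu-1}{\sqrt\mu+1}.$$

Hence $\Gamma$ is nondecreasing in both arguments, and $1\le\Gamma\le\min(\kappa,\mu)$.

If $\kappa=1$, then $B(C-L)=0$ on $\mathcal C$, so that all the Wiener filters coincide and the optimal ratio is 1. We therefore assume that $\kappa>1$.

## 3 The Minimax Ratio Estimator for All Losses

As in [5], we approach the ratio through the regret $E(G,C)-\gamma M_C$ with $\gamma$ fixed. Here the regret is a matrix. In Section 3.1 we show that, among all its upper bounds over the band and all choices of $G$, there is a least one. In Section 3.2 we choose $\gamma$.

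### 3.1 The Least Regret Matrix

For $k>1$ and $1\le g\le k$, let

$$a=k-g,\qquad b=kg-1,$$

and define

$$\hat G_{k,g}=\frac{ka\,G_U+b\,G_L}{k^2-1},\qquad R_{k,g}=\frac{a^2M_U-b^2M_L}{k^2-1}. \tag{5}$$

Since $ka+b=k^2-1$, the matrix $\hat G_{k,g}$ is a convex combination of $G_U$ and $G_L$.

**Theorem 1.** *In the model (1), let $k=\sqrt\kappa$ and $1\le g\le k$. Then*

$$E(\hat G_{k,g},C)-g^2M_C\le R_{k,g},\qquad C\in\mathcal C. \tag{6}$$

*Conversely, if $G$ and a Hermitian $R$ satisfy $E(G,C)-g^2M_C\le R$ for all $C\in\mathcal C$, then*

$$R\ge R_{k,g}+(G-\hat G_{k,g})S_L(G-\hat G_{k,g})^*. \tag{7}$$

*Proof.* The proof has three stages. We first derive an identity that compares $\hat G=\hat G_{k,g}$ with an arbitrary competitor. We then deduce (6). Finally, we construct covariances for which the comparison is tight. For use in Section 4, the identity and the construction are given for general $k>1$.

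Let $F_L=A-G_LB$ and $F_U=A-G_UB$. For an $m\times n$ matrix $Z$, define

$$P=aF_U-ZB,\qquad Q=bF_L+kZB,\qquad G'=\frac{aG_U+kbG_L}{g(k^2-1)}-\frac Zg .$$

As $Z$ ranges over all matrices, so does $G'$. Using $ka+b=k^2-1$ and $a+kb=g(k^2-1)$, we find that

$$kP+Q=(k^2-1)(A-\hat GB),\qquad P+kQ=g(k^2-1)(A-G'B). \tag{8}$$

In $(kP+Q)C(kP+Q)^*-(P+kQ)C(P+kQ)^*$ the cross terms cancel. Therefore, for every $C$,

$$(k^2-1)\left[E(\hat G,C)-g^2E(G',C)\right]=PCP^*-QCQ^*. \tag{9}$$

By (2), $F_UUB^*=0$ and $F_LLB^*=0$, so that

$$PUP^*-QLQ^*=(k^2-1)R_{k,g}+Z(S_U-k^2S_L)Z^*. \tag{10}$$

Now let $k^2=\kappa$ and $C\in\mathcal C$, and choose $Z$ so that $G'=G_C$. The right side of (9) is at most the left side of (10), and $S_U-\kappa S_L\le0$. This proves (6).

For the converse we use the following lemma.

**Lemma 1.** *Let $W\ge0$ have rank $r\ge1$, and let $k>1$ and $1\le g\le k$. Suppose that either*

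1. *$k^2=\kappa_1=\kappa_r$; or*
2. *$v(S_U-k^2S_L)v^*\ge0$ for all $v$ in some $3r$-dimensional space of row vectors.*

*Then there is a random $C\in\mathcal C$, taking finitely many values, such that for every $G$,*

$$\mathbb E\,\mathrm{Tr}\left(W\left[E(G,C)-g^2M_C\right]\right)\ge\mathrm{Tr}\left(W\left[R_{k,g}+(G-\hat G)S_L(G-\hat G)^*\right]\right). \tag{11}$$

*In case 1 with $r=1$, the matrix $C$ takes at most two values.*

*Proof of Lemma 1.* Write $W=J^*J$, where $J$ is $r\times m$. Replacing $A$ by $JA$ and $G$ by $JG$, we may assume that $W=I$ and $m=r$. Let $\Delta=U-L$. We shall find a random matrix $Z$, taking finitely many values, such that

$$\mathbb EZ=0,\qquad P\Delta Q^*=0,\qquad Z(S_U-k^2S_L)Z^*\ge0, \tag{12}$$

where the last two relations hold for each value of $Z$.

We first show that (12) suffices. Let $\Pi$ be the orthogonal projection onto the range of $\Delta^{1/2}P^*$, and set

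$$C=L+\Delta^{1/2}\Pi\Delta^{1/2}\in\mathcal C.$$

Then $PC=PU$, and $QC=QL$ because $P\Delta Q^*=0$. Since $M_C\le E(G',C)$, relations (9), (10) and (12) give

$$E(\hat G,C)-g^2M_C\ge R_{k,g}. \tag{13}$$

Moreover, by (8),

$$(k^2-1)(A-\hat GB)CB^*=kPUB^*+QLB^*=-kZ(S_U-S_L).$$

The right side has mean zero, so $\hat G$ is the Wiener filter of $\bar C=\mathbb EC$. By (2) and the linearity of $E(G,C)$ in $C$,

$$\mathbb E\,E(G,C)=\mathbb E\,E(\hat G,C)+(G-\hat G)S_{\bar C}(G-\hat G)^*.$$

Together with (13) and $S_{\bar C}\ge S_L$, this proves (11).

It remains to construct $Z$. Let $D=G_U-G_L$ and $N=M_U-M_L\ge0$. From $F_L=F_U+DB$ and (2), we obtain

$$F_U\Delta F_L^*=N,\qquad F_U\Delta B^*=DS_L,\qquad B\Delta F_L^*=S_UD^*.$$

Consequently,

$$P\Delta Q^*=abN+ak\,DS_LZ^*-b\,ZS_UD^*-kZ(S_U-S_L)Z^*. \tag{14}$$

In case 1 there is an $r\times n$ matrix $V$ with $VS_U=k^2VS_L$ and $VS_LV^*=I$. Let $K=DS_LV^*$. Two positive semidefinite matrices are simultaneously diagonalizable by congruence, so for some invertible $Y$,

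$$N=Y\,\mathrm{diag}(n_j)\,Y^*,\qquad KK^*=Y\,\mathrm{diag}(e_j^2)\,Y^*,\qquad n_j,e_j\ge0.$$

Then $K=Y\,\mathrm{diag}(e_j)\,O$ for some unitary $O$. Take $Z=Y\,\mathrm{diag}(s_j)\,OV$ with real $s_j$. The right side of (14) vanishes if

$$ab\,n_j+(ak-bk^2)e_js_j-k(k^2-1)s_j^2=0,\qquad 1\le j\le r.$$

Each of these equations has a nonnegative root and a nonpositive root. We may therefore let $s_j$ be a zero-mean random variable supported on them. Since $Z(S_U-k^2S_L)=0$, all of (12) holds.

In case 2, the conditions $vS_LD^*=0$ and $vS_UD^*=0$ impose at most $2r$ linear constraints on the given space. They leave a subspace of dimension at least $r$, on which $v(S_U-S_L)v^*\ge(k^2-1)vS_Lv^*>0$ for $v\ne0$. Choose $V$ with $r$ rows in this subspace and $V(S_U-S_L)V^*=I$. By (14), the choice

$$Z=\pm(abN/k)^{1/2}V,$$

with equiprobable signs, satisfies (12). □

To finish the proof of the theorem, apply case 1 with $W=uu^*$, where $u\ne0$ is arbitrary. The left side of (11) is at most $u^*Ru$, which gives (7). □

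For $g=1$, Theorem 1 solves the difference regret problem of [4] over the matrix band, for all weights at once. The minimax estimator and its regret matrix are

$$\frac{\sqrt\kappa\,G_U+G_L}{\sqrt\kappa+1}\qquad\text{and}\qquad\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(M_U-M_L).$$

### 3.2 The Closed-Form Solution

Given $k>1$ and $\eta\ge1$, choose $g=\sqrt{\Gamma(k^2,\eta)}$. Then $a=(k^2-1)/(k+\sqrt\eta)$ and $b=\sqrt\eta\,a$, so that (5) becomes

$$\hat G_{k,g}=\frac{kG_U+\sqrt\eta\,G_L}{k+\sqrt\eta},\qquad R_{k,g}=\frac{k^2-1}{(k+\sqrt\eta)^2}\,(M_U-\eta M_L). \tag{15}$$

This leads to our main result.

**Theorem 2.** *In the model (1), with $C$ ranging over the matrix band $\mathcal C$,*

$$\gamma_{\rm all}=\Gamma(\kappa,\mu),$$

*and this ratio is attained by*

$$\hat x=\frac{\sqrt\kappa\,G_U+\sqrt\mu\,G_L}{\sqrt\kappa+\sqrt\mu}\,y. \tag{16}$$

*Furthermore, for every measurable estimator $f(y)$ there are a vector $u\neq0$ and a zero-mean distribution of $z$, with covariance $C\in\mathcal C$, such that*

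$$\mathbb E\,|u^*(x-f(y))|^2\ge\Gamma(\kappa,\mu)\,u^*M_Cu .$$

*Proof.* Take $k=\sqrt\kappa$ and $\eta=\mu$ in (15). Then $R_{k,g}\le0$, so by (6) the estimator (16) satisfies $E(\hat G,C)\le\Gamma(\kappa,\mu)M_C$ on $\mathcal C$.

Choose $u\ne0$ with $M_Uu=\mu M_Lu$, so that $u^*R_{k,g}u=0$. Lemma 1 with $W=uu^*$ provides $C_1,C_2\in\mathcal C$ such that, for every $G$,

$$u^*E(G,C_i)u\ge\Gamma(\kappa,\mu)\,u^*M_{C_i}u\quad\text{for some }i\in\{1,2\}. \tag{17}$$

This proves that $\gamma_{\rm all}=\Gamma(\kappa,\mu)$.

For the last claim, diagonalize $S_{C_1}$ and $S_{C_2}$ simultaneously by congruence. This gives a basis $y_1,\dots,y_n$ and numbers $\pi_{ij}>0$ with

$$S_{C_i}=2\sum_j\pi_{ij}\,y_jy_j^*.$$

By scaling the basis, we may assume that $\pi_{i0}=1-2\sum_j\pi_{ij}>0$ for $i=1,2$.

Define the $i$th distribution as follows. Let $z$ equal each of the two vectors $\pm C_iB^*S_{C_i}^{-1}y_j$ with probability $\pi_{ij}$. With the remaining probability, let $z$ be zero-mean Gaussian with covariance $(C_i-C_iB^*S_{C_i}^{-1}BC_i)/\pi_{i0}$. This distribution is symmetric and has covariance $C_i$. Under both distributions, $y$ lies in the set $\{0,\pm y_1,\dots,\pm y_n\}$.

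By symmetry and convexity, replacing $f(y)$ by $(f(y)-f(-y))/2$ does not increase the error under either distribution. An odd function agrees on the above set with a linear map $G$, to which (17) applies. □

For $m=n=1$ in the model of [5], the estimator (16) coincides with the one found there. For $U=\nu L$ we have $\kappa=\mu=\nu$, and (4) reduces to the Kantorovich constant $(1+\nu)^2/(4\nu)$.

## 4 A Single Loss and Causal Filtering

We now return to a prescribed weight $W$, which includes the total MSE.

### 4.1 A Prescribed Weight

Define

$$\hat G_W=\frac{\sqrt\kappa\,G_U+\sqrt{\mu_W}\,G_L}{\sqrt\kappa+\sqrt{\mu_W}}. \tag{18}$$

With $\eta=\mu_W$ in (15), we have $\mathrm{Tr}\,(WR_{k,g})=0$ for every $k$. Taking $k=\sqrt\kappa$ in (6) then gives

$$\rho_W(\hat G_W)\le\Gamma(\kappa,\mu_W). \tag{19}$$

Next, let $k$ satisfy either hypothesis of Lemma 1, and let $\hat G$ be given by (15) with $\eta=\mu_W$. The left side of (11) is at most $(\rho_W(G)-g^2)\,\mathbb E\,\mathrm{Tr}\,(WM_C)$, and the right side is nonnegative. Since $M_C\le M_U$, it follows that for every $G$,

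$$\rho_W(G)\ge\Gamma(k^2,\mu_W)+\frac{\mathrm{Tr}\left(W(G-\hat G)S_L(G-\hat G)^*\right)}{\mathrm{Tr}\,(WM_U)}. \tag{20}$$

The second hypothesis holds with $k^2=\kappa_{3r}$ whenever $\kappa_{3r}>1$. As $\Gamma(1,\mu_W)=1$, we have proved the following theorem.

**Theorem 3.** *In the model (1), let $W\ge0$ have rank $r\ge1$. Then*

$$\Gamma(\kappa_{3r},\mu_W)\le\gamma_W\le\Gamma(\kappa,\mu_W).$$

*If $\kappa_r=\kappa$, which is always the case for $r=1$, then $\gamma_W=\Gamma(\kappa,\mu_W)$ and $\hat G_W$ is minimax. If in addition $W>0$, it is the only minimax linear estimator.*

When $\kappa_r<\kappa$, Theorem 3 gives bounds only, and we do not determine $\gamma_W$ in general. In stationary filtering, however, the bounds meet.

### 4.2 Filtering, Prediction and Smoothing

Let $z=(z_t)_{t\in\mathbb Z}$ be a sequence of random vectors with covariance operator $C$ on $\ell^2$. Assume that $L\le C\le U$, where $L$ and $U$ are the covariances of stationary sequences with continuous spectral densities. The operator $C$ itself need not be stationary.

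Let $x_t$ and $y_t$ be the outputs of time-invariant filters driven by $z$, with absolutely summable impulse responses. For a fixed lag $\tau\in\mathbb Z\cup\{\infty\}$, we estimate $x_t$ from $\{y_s:s\le t+\tau\}$ by a linear rule with square-summable coefficients. Then $G_L$ and $G_U$ are the time-invariant Wiener filters with this lag.

Denote by $\Phi_L(\omega)$ and $\Phi_U(\omega)$ the spectral densities of $y$ under $L$ and $U$. We assume that $\Phi_L(\omega)>0$ for all $\omega$ and that $M_L>0$, and we now set

$$\kappa=\max_\omega\lambda_{\max}\left(\Phi_L(\omega)^{-1}\Phi_U(\omega)\right).$$

**Theorem 4.** *Under these assumptions, at each time $t$ and for every nonzero $W\ge0$,*

$$\gamma_W=\Gamma(\kappa,\mu_W),$$

*and the time-invariant filter (18) attains this ratio. For $W>0$, and in particular for the total MSE, it is the only minimax linear filter. Moreover, $\gamma_{\rm all}=\Gamma(\kappa,\mu)$, attained by (16).*

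*Proof.* The maps $A$ and $B$ are now bounded operators, $S_L$ has a bounded inverse, and $S_U\le\kappa S_L$. The proofs of (6) and of case 2 of Lemma 1 use only algebraic identities and a projection of finite rank, so they apply unchanged. In particular, (19) holds.

Fix $k$ with $1<k^2<\kappa$, and let $r$ be the rank of $W$. By continuity, there are a row vector $e$ and a frequency interval on which $e(\Phi_U-k^2\Phi_L)e^*>0$. Choose $3r$ disjoint subintervals. For each, take the filter whose frequency response is $e$ on that subinterval and zero elsewhere. These filters have a positive definite Gram matrix with respect to the Hermitian form

$$v\mapsto\frac1{2\pi}\int_{-\pi}^{\pi}v(\omega)\left(\Phi_U(\omega)-k^2\Phi_L(\omega)\right)v(\omega)^*\,d\omega .$$

The form is continuous on $L^2$, so the Gram matrix remains positive definite when the impulse responses are truncated at a sufficiently large length. A common delay leaves the Gram matrix unchanged and moves the truncated filters onto the observed samples.

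Thus case 2 of Lemma 1 applies, and (20) holds for every $k$ with $1<k^2<\kappa$. Letting $k\uparrow\sqrt\kappa$ proves optimality and uniqueness. The claim about $\gamma_{\rm all}$ follows from (6) and (15), together with the choice $W=uu^*$, where $M_Uu=\mu M_Lu$. □

If $x_t$ is the state of a stable state-space model, $\tau=0$, and $L,U$ are white, then $G_L$ and $G_U$ are steady-state Kalman filters. The minimax filter averages their outputs, although the true disturbances may be colored and nonstationary. If the true covariance is known to be stationary, (19) remains a valid guarantee, but we do not claim that it is optimal.

## 5 When the Eigenvalue Solution Remains Minimax

We next consider the total MSE in the model $y=Hx+w$ of [5], where $H$ has rank $m$ and $C_w>0$ is known. Let

$$H^*C_w^{-1}H=V\Lambda V^*,\qquad L_x=V\mathrm{diag}(l_i)V^*,\qquad U_x=V\mathrm{diag}(u_i)V^*,$$

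where $V$ is unitary, $\Lambda=\mathrm{diag}(\lambda_i)$ and $0<l_i\le u_i$. The uncertainty set in [5] consists of those $C_x$ in the band that are diagonalized by $V$. We call it the *eigenvalue band*. Define

$$\beta_i=\frac{1+\lambda_iu_i}{1+\lambda_il_i},\qquad q_i=\frac{u_i-l_i}{(1+\lambda_il_i)(1+\lambda_iu_i)}.$$

By [5, Theorem 2], the minimax estimator for the eigenvalue band is

$$G_0=V\mathrm{diag}(d_i)\Lambda^{-1}V^*H^*C_w^{-1},\qquad 1-d_i=\sqrt{\frac{\min(\gamma_0,\beta_i)}{(1+\lambda_il_i)(1+\lambda_iu_i)}},$$

where $\gamma_0$ is its worst-case ratio. Substitution shows that the equation determining $\gamma_0$ there, $\sum_it_i(\gamma_0)=0$, is

$$\mathrm{Tr}\,E(G_0,L)=\gamma_0\,\mathrm{Tr}\,M_L. \tag{21}$$

**Theorem 5.** *In this model, let*

$$p_i=q_i\min(1,\beta_i/\gamma_0),\qquad \sigma_i=\sqrt{\beta_i(q_i-p_i)}.$$

*The minimax total–MSE ratio over the matrix band $L_x\le C_x\le U_x$ equals $\gamma_0$ if and only if*

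$$(p_i-p_j)(\beta_i-\beta_j)+(\sigma_i+\sigma_j)^2\ge0\quad\text{for all }i,j. \tag{22}$$

*In that case $G_0$ is minimax over the matrix band. Otherwise, every linear estimator has a worst-case ratio larger than $\gamma_0$.*

*Proof.* On either band, the worst-case ratio is continuous, coercive and strictly convex in $G$, so it has a unique minimizer. Since the eigenvalue band is contained in the matrix band, $\gamma_I=\gamma_0$ if and only if $\rho_I(G_0)\le\gamma_0$. We show that this is equivalent to (22).

We work in the basis $V$, and write

$$C_x=L_x+(U_x-L_x)^{1/2}X(U_x-L_x)^{1/2},\qquad 0\le X\le I.$$

The function $\mathrm{Tr}\,E(G_0,C)-\gamma_0\mathrm{Tr}\,M_C$ is convex in $X$, so its maximum is attained at an orthogonal projection $X=TT^*$ with $T^*T=I$. We may choose the columns of $T$ so that $T^*\mathrm{diag}(\beta_i)T$ is diagonal. Let $\xi_{ij}=|T_{ij}|^2$. From the expression for $d_i$,

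$$\mathrm{Tr}\,E(G_0,C)-\mathrm{Tr}\,E(G_0,L)=\sum_i(1-d_i)^2(u_i-l_i)X_{ii}=\gamma_0\sum_j\sum_ip_i\xi_{ij}. \tag{23}$$

To evaluate the benchmark, we use $M_C=\Lambda^{-1}-\Lambda^{-1}(C_x+\Lambda^{-1})^{-1}\Lambda^{-1}$. With $\Theta=L_x+\Lambda^{-1}$ and $\Omega=\mathrm{diag}(\beta_i-1)$,

$$C_x+\Lambda^{-1}=\Theta^{1/2}\left(I+\Omega^{1/2}TT^*\Omega^{1/2}\right)\Theta^{1/2}.$$

Now $I+T^*\Omega T=T^*\mathrm{diag}(\beta_i)T$ and $\Lambda^{-2}\Theta^{-1}\Omega=\mathrm{diag}(q_i\beta_i)$. The matrix inversion lemma therefore gives

$$\mathrm{Tr}\,M_C-\mathrm{Tr}\,M_L=\sum_j\frac{\sum_iq_i\beta_i\xi_{ij}}{\sum_i\beta_i\xi_{ij}}. \tag{24}$$

Combining (21), (23) and (24), we obtain

$$\mathrm{Tr}\,E(G_0,C)-\gamma_0\mathrm{Tr}\,M_C=\gamma_0\sum_j\psi(\xi_{\cdot j}),\qquad \psi(\xi)=\sum_ip_i\xi_i-\frac{\sum_iq_i\beta_i\xi_i}{\sum_i\beta_i\xi_i}.$$

Each $\xi_{\cdot j}$ is a probability vector, and every probability vector arises from a projection of rank one. Hence $\rho_I(G_0)\le\gamma_0$ if and only if $\psi\le0$ on the simplex.

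On each slice of the simplex where $\sum_i\beta_i\xi_i$ is constant, $\psi$ is linear, and the vertices of the slice have at most two nonzero coordinates. It thus suffices to consider $\xi$ supported on a pair $\{i,j\}$. For such $\xi$,

$$-(\beta_i\xi_i+\beta_j\xi_j)\,\psi(\xi)=(\sigma_i\xi_i-\sigma_j\xi_j)^2+\xi_i\xi_j\left[(p_i-p_j)(\beta_i-\beta_j)+(\sigma_i+\sigma_j)^2\right].$$

If the bracket is nonnegative, so is the right side. If the bracket is negative, choose $\xi_i,\xi_j>0$ with $\sigma_i\xi_i=\sigma_j\xi_j$, or let one of them tend to zero when exactly one of $\sigma_i,\sigma_j$ vanishes. The right side is then negative. □

Condition (22) holds whenever the sequences $q_i$ and $\beta_i$ are similarly ordered. If all $\beta_i\ge\gamma_0$, this ordering is also necessary. The following case arises when the covariance is estimated from data, as in the experiments of [5].

**Corollary 1.** *Suppose that $H^*C_w^{-1}H=\lambda I$, and let $\hat C$ have eigenvalues $\zeta_i>\epsilon$. Then the estimator of [5], built from the eigenvectors of $\hat C$ and the intervals $[\zeta_i-\epsilon,\zeta_i+\epsilon]$, is minimax for the total–MSE ratio over the entire spectral-norm ball $\|C_x-\hat C\|\le\epsilon$.*

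*Proof.* The ball is the band with ends $\hat C\pm\epsilon I$. Both

$$\beta_i=1+\frac{2\lambda\epsilon}{1+\lambda(\zeta_i-\epsilon)}\qquad\text{and}\qquad q_i=\frac{2\epsilon}{(1+\lambda\zeta_i)^2-\lambda^2\epsilon^2}$$

decrease with $\zeta_i$, so (22) holds. □

## 6 Examples

We first show that a small total–MSE ratio does not protect individual components. Let $y=x+w$ with $C_w=\mathrm{diag}(1,2)$ and $C_x=\mathrm{diag}(\delta,2)$, where $l\le\delta\le3+4l$. As $l\to0$, equation (21) becomes $3\gamma_0+4\sqrt{\gamma_0}-8=0$, so that $\gamma_0\to1.204$. At $\delta=l$, the MSE of $G_0$ on the first component tends to $0.204$, while the optimal MSE is less than $l$. The ratio on this component is therefore unbounded. Since $\kappa=4$, the estimator (16) has ratio at most 4 for every loss and every $l$.

We next quantify the value of knowing the eigenvectors in the model of Section 5. Let $\mu_i=u_i/(l_i\beta_i)$. On the eigenvalue band, the best ratio for all losses is $\max_i\Gamma(\beta_i,\mu_i)$. It is achieved by applying (16) to each component, and it cannot be improved, as is seen by varying one eigenvalue at a time. On the matrix band, Theorem 2 gives $\Gamma(\max_i\beta_i,\max_j\mu_j)$.

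If $u_i=\nu l_i$ for all $i$, the first ratio is at most $(1+\sqrt\nu)^2/(4\sqrt\nu)$. The second approaches $(1+\nu)^2/(4\nu)$ when the components include both very high and very low signal-to-noise ratios. Unknown eigenvectors can thus square the effective width of the band.

Finally, consider causal estimation of the first order autoregressive signal

$$x_{t+1}=0.8\,x_t+v_t,\qquad y_t=x_t+w_t .$$

Here $w$ is white with unit variance and uncorrelated with $v$. The covariance of $v$ is arbitrary subject to $0.09I\le C_v\le1.44I$, that is, within 6 dB of the value that gives a unit-power signal.

For white $v$ of variance $s$, the steady-state error $M$ solves $0.64M^2+(0.36+s)M-s=0$. This gives $M_L\approx0.1625$ and $\mu=4$. The spectral ratio is largest at $\omega=0$, where it equals $\kappa=148/13$. By Theorem 4, the minimax filter is

$$\hat G\approx0.628\,G_U+0.372\,G_L,$$

and its worst-case ratio is $2.08$, or 3.2 dB. The Kantorovich bound for the same band is $4.52$, or 6.5 dB. The minimax filter is unique and has two distinct poles, so no Kalman filter tuned to an intermediate variance attains its ratio.
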